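# CONVERGENCE AND INSTABILITY OF SINGLE-INDEX QUANTILE REGRESSION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

Single-index quantile models are commonly fitted by alternating between local linear quantile regressions for the link and a linear quantile regression for the index. The resulting map is a contraction only up to a discontinuous remainder, which does not imply convergence. We work under smoothness conditions, with trimming, the Epanechnikov kernel and bandwidth $h\asymp n^{-\kappa}$, $1/5\le\kappa<1/4$. When both steps use the same observations, we prove that the iterates converge from every start in a shrinking neighborhood of the true index, almost surely for all large $n$. The limit is root-$n$ consistent. Now let the link be fitted on an independent sample, in disjoint windows, and let the covariates be standard Gaussian in $R^d$. The approximate contraction persists. Yet with limiting probability at least $1-Ce^{-cd^2}$, every possible limit is unstable, and the iterates fail to converge for almost every start and step size. For the leave-two-out algorithm of Kong and Xia (2012) we obtain the limit distribution of the iterates, but leave exact convergence open.

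## 1. INTRODUCTION

A linear regression quantile (Koenker and Bassett, 1978) is computed by one linear program. That is no longer so in the single-index model

$$Y=m(\theta_0^\top X)+\varepsilon,\qquad P(\varepsilon\le 0|X)=\tau,\qquad |\theta_0|=1, \tag{1}$$

where $X\in R^d$, $d\ge2$, and the link $m$ is unknown. Wu, Yu, and Yu (2010) and Kong and Xia (2012) adapted the method of Xia, Tong, Li, and Zhu (2002) to this model. They update the link and the index in turn, and define the estimator as the limit of the iterates. The estimator therefore exists only if the iterates converge.

Kong and Xia assert that they do. Their argument rests on an expansion of the update $\vartheta^+$ of a current value $\vartheta$,

$$\vartheta^+-\theta_0=\{\Sigma_1+o(1)\}(\vartheta-\theta_0)+\mathcal E_n+o(n^{-1/2}), \tag{2}$$

in which $\Sigma_1$ is a contraction and $\mathcal E_n$ is free of $\vartheta$. The last term, however, depends on $\vartheta$, and does so discontinuously. Thus (2) confines the iterates to a small ball but does not stop them from moving inside it. The usual descent argument for alternating minimization is not available either, because the kernel weights change at each round.

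We show that two algorithms can both satisfy (2) and behave in opposite ways.

The first uses all observations in both steps, as Wu et al. do. Under the conditions of Section 3 it converges (Theorem 3.2). The mechanism is a kind of friction. Each local fit passes through two observations. Moving the index pulls them off the fitted line, and refitting recovers an amount of loss proportional to the *length* of the move, not to its square. After a suitable recentering of the loss, this gain exceeds the effect of changing the kernel weights. The path of the iterates then has finite length.

The second fits the link on an independent sample, in disjoint windows, which removes the friction. At a fixed point exactly $d-1$ residuals vanish. The derivative of the update there is determined by a few observations, so it remains a random matrix however large $n$ is. For Gaussian covariates, the limiting probability that any possible limit is linearly stable is at most $Ce^{-cd^2}$ (Theorem 3.3). The same algorithm converges if the link is fitted in sample.

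To our knowledge, exact convergence has not previously been proved for a kernel-weighted iteration of this type with the unsmoothed check loss. Dominitz and Sherman (2005) treat iterations whose sample maps are contractions, and such maps are continuous. Kaido and Wüthrich (2021) give population contraction conditions for iterated quantile regressions with instruments. Ma and He (2016) estimate (1) by profiling instead of alternating. That discontinuous iterations can oscillate has been known since Buckley and James (1979).

Several of our tools come from elsewhere. Dry friction is known to give paths of finite length in optimization (Adly and Attouch, 2020). There it is put into the algorithm by design, whereas here it arises from the data. Summing over interpolated observations goes back to Koenker and Bassett (1978). Counting stable equilibria through a random Jacobian follows Ben Arous, Fyodorov, and Khoruzhenko (2021). Hole probabilities of order $e^{-cd^2}$ for ratios of complex Gaussian matrices are computed in Alishahi and Zamani (2015). We prove the real, noncentral bound that we need by a sequential reduction in the spirit of Trotter (1984).

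Section 2 defines the algorithms. Section 3 gives the conditions and results. All proofs are in the Appendix.

## 2. THE ALGORITHMS

Write $\varphi(r)=\tau-I(r<0)$ and $\rho(r)=r\varphi(r)$. Given centers $x_1,\dots,x_J\in R^d$ and a unit vector $\vartheta$, put $X_{ij}=X_i-x_j$ and $K_{ij}^\vartheta=K(\vartheta^\top X_{ij}/h)$. The *link step* computes

$$(a_j,b_j)\in\arg\min_{a,b}\sum_l K_{lj}^\vartheta\,\rho(Y_l-a-b\vartheta^\top X_{lj}),\qquad j=1,\dots,J. \tag{3}$$

We take any basic solution, that is, a minimizing line through two observations of positive weight. The *index step* computes a minimizer $\theta\in R^d$ of

$$\frac1{Jnh}\sum_{j=1}^J\pi_j\sum_{i=1}^nK_{ij}^\vartheta\,\rho(Y_i-a_j-b_j\theta^\top X_{ij})+\frac\lambda2(\vartheta^\top\theta-1)^2. \tag{4}$$

Here either $\pi_j=1$ for all $j$, or $\pi_j=nh/\sum_iK_{ij}^\vartheta$ for all $j$. The penalty $\lambda\in[0,\infty]$ is fixed, and $\lambda=\infty$ means the constraint $\vartheta^\top\theta=1$. The update is

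$$\vartheta^+=\frac{\vartheta+\gamma(\theta-\vartheta)}{|\vartheta+\gamma(\theta-\vartheta)|},$$

with a constant step size $\gamma\in[\gamma_0,1]$, where $0<\gamma_0<1$ is fixed. The iterates are denoted by $\vartheta_0,\vartheta_1,\dots$

### 2.1. Choice of Centers

Let $\mathcal D$ be a closed ball of radius at least 1 about the origin.

* *Dense centers* are the observed $X_j$ that lie in $\mathcal D$.
* *Sparse centers* are the points $6hke$ of norm at most 1, where $k$ runs over the integers and $e$ is a fixed unit vector with $e^\top\theta_0\ge1/2$. For $\vartheta$ near $\theta_0$ their kernel windows are disjoint.

### 2.2. Three Versions

* The *in-sample* version uses the same $n$ observations in (3) and (4), with either type of center. Dense centers, normalized weights, $\lambda=0$ and $\gamma=1$ give the algorithm of Wu et al. (2010), with trimming.
* The *leave-two-out* version uses dense centers. In the $(i,j)$ term of (4), the fit omits observation $i$ and the observation at the center. With $\pi_j=1$, $\lambda>0$ and $\gamma=1$ this is the algorithm of Kong and Xia (2012), with trimming. Like their proof, we treat the index step as a convex problem.
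* The *split* version uses sparse centers, $\pi_j=1$ and $\lambda=\infty$. Step (3) is run on an independent *fitting sample* of size $n$. Step (4) is run on the *main sample* and returns a basic solution.

### 2.3. Starting Values

Fix any sequence $\delta_n\to0$, with $\delta_n=O(h)$ if $\lambda=0$. Let $\Theta_n=\{\vartheta:|\vartheta|=1,\ |\vartheta-\theta_0|\le\delta_n\}$. Theorems 3.1 and 3.2 are uniform over $\vartheta_0\in\Theta_n$, so the start may depend on the data. For $\lambda>0$, no rate of consistency is required of it.

## 3. ASYMPTOTIC PROPERTIES OF THE ITERATIONS

The observations are i.i.d. from (1), and $d$ is fixed as $n\to\infty$. Let $f$ be the density of $X$, and put $G(x,y)=f(x)P(Y\le y|X=x)$.

**Condition 1.** The functions $f$ and $G$ are three times continuously differentiable. They and these derivatives are bounded by $Ce^{-c|x|}$. The joint density $\partial_yG$ is positive on $\mathcal D\times R$.

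**Condition 2.** The link has bounded first and second derivatives and is not constant on $[-1/2,1/2]$.

**Condition 3.** $K(t)=\frac34(1-t^2)_+$, and $h\asymp n^{-\kappa}$ with $1/5\le\kappa<1/4$.

The error may depend on $X$. Put $g(x)=\partial_yG(x,m(\theta_0^\top x))$. With integrals taken over the hyperplane $\{x:\theta_0^\top x=u\}$, define

$$\mu(u)=\int g,\qquad \xi(u)=\frac{\int xg}{\mu(u)},\qquad V(u)=\int\{x-\xi(u)\}\{x-\xi(u)\}^\top g.$$

Let $\nu$ be the limiting distribution of the centers. If the weights are normalized, divide $\nu(dx)$ by the density of $\theta_0^\top X$ at $\theta_0^\top x$. With $u=\theta_0^\top x$, put

$$A=\int m'(u)^2V(u)\,\nu(dx),\qquad H=A+\int m'(u)^2\mu(u)\{\xi(u)-x\}\{\xi(u)-x\}^\top\nu(dx).$$

Both matrices annihilate $\theta_0$ and are positive definite on its orthogonal complement. Their Moore–Penrose inverses are written $A^+$ and $H^+$. Let $P_\vartheta=I-\vartheta\vartheta^\top$.

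**THEOREM 3.1 (Approximate contraction).** *Under Conditions 1–3, for each version there is a random vector $S_n=O_p(n^{-1/2})$ such that the following hold, uniformly in $\gamma\in[\gamma_0,1]$.*

*(i) Uniformly in $\vartheta\in\Theta_n$,*

$$\vartheta^+-\theta_0=(P_{\theta_0}-\gamma H^+A)(\vartheta-\theta_0)+\gamma H^+S_n+o_p(|\vartheta-\theta_0|+n^{-1/2}).$$

*(ii) With probability $1-O(n^{-2})$, the set of all iterates $\vartheta_k$ with $k\ge C\log n$ and $\vartheta_0\in\Theta_n$ has diameter at most $(\log n)^C/(nh)$. For the leave-two-out version the bound is $(\log n)^C/(nh^2)$. Uniformly over this set,*

$$\vartheta_k-\theta_0=A^+S_n+o_p(n^{-1/2}).$$

*(iii) With dense centers, $\sqrt nA^+S_n\xrightarrow{D}N(0,A^+\Sigma A^+)$, where*

$$\Sigma=\tau(1-\tau)\mathrm E\big[q(U)^2m'(U)^2\{X-\xi(U)\}\{X-\xi(U)\}^\top\big].$$

*Here $U=\theta_0^\top X$, and $q$ is the density of the image of $\nu$ under $x\mapsto\theta_0^\top x$.*

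**THEOREM 3.2 (Convergence of the in-sample algorithm).** *Under Conditions 1–3, with probability $1-O(n^{-2})$, the in-sample iterates satisfy*

$$\sum_{k=0}^\infty|\vartheta_{k+1}-\vartheta_k|<\infty$$

*for every $\vartheta_0\in\Theta_n$, every $\gamma\in[\gamma_0,1]$, and every choice among the solutions allowed in Section 2. Hence, almost surely, the algorithm converges for all sufficiently large $n$. Its limit is root-$n$ consistent and, with dense centers, has the distribution in Theorem 3.1(iii).*

The next result needs constants that do not depend on the dimension.

**Condition 4.** $X\sim N(0,I_d)$. The conditional density of $\varepsilon$ given $X$ is at most $C_0$ everywhere and at least $1/C_0$ on $[-1,1]$.

For example, Conditions 1, 2 and 4 hold for median regression with standard Gaussian covariates, $m(u)=\cos u$ and independent normal errors. We call a fixed point *linearly unstable* if the update is smooth near it and its derivative has an eigenvalue of modulus greater than one.

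**THEOREM 3.3 (Instability of the split algorithm).** *Assume Conditions 1–4. There are constants $C,c>0$, depending only on $(\tau,m,C_0,\gamma_0)$, and events $E_n$ with*

$$\liminf_{n\to\infty}P(E_n)\ge1-Ce^{-cd^2},$$

*on which the split version has the following properties.*

*(i) For every $\gamma\in[\gamma_0,1]$, the limit of any convergent sequence of iterates started in $\Theta_n$ is a linearly unstable fixed point.*

*(ii) For all $\gamma\in[\gamma_0,1]$ outside a finite set depending on the sample, the starts in $\Theta_n$ from which the iterates converge form a set of surface measure zero.*

In particular, suppose that the start and the step size are drawn from a joint density, which may depend on the data. Then the probability of convergence has limit superior at most $Ce^{-cd^2}$.

**Remark (Standard errors).** In Theorem 4.2 of Kong and Xia (2012), the matrix that is inverted plays the role of $H$, the Hessian of a single index step. Solving the recursion in Theorem 3.1(i) replaces $H$ by $A$. If $\varepsilon$ is independent of $X$, then $H-2A\to0$ as $\mathcal D$ grows. Standard errors based on $H$ are then about half of the correct ones.

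**Remark (What is not settled).** We do not decide whether the leave-two-out iterates converge exactly. Leaving out destroys the friction used in Theorem 3.2. But several terms of (4) can then have the same residual, and the proof of Theorem 3.3 does not cover such ties. In Theorem 3.3(ii) we do not exclude that $\gamma=1$ is exceptional, although part (i) covers it. Finally, Theorem 3.1 shows that nonconvergence has no first-order statistical cost if one stops after $C\log n$ rounds.

## APPENDIX: Proofs

The letter $L$ denotes a power of $\log n$, which may increase finitely many times during a proof. Put

$$e_n=L/\sqrt{nh},\qquad \omega_n=L/(nh).$$

Each statement holds for any given power in its hypotheses, with a possibly larger power in its conclusion. By Condition 3, for large $n$,

$$h^2\le e_n,\qquad Le_n/h\le n^{-1/8},\qquad he_n+e_n^{3/2}+\omega_n/h=o(n^{-1/2}). \tag{A.1}$$

Let $\bar\omega_n=\omega_n/h$ for the leave-two-out version and $\bar\omega_n=\omega_n$ otherwise.

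For $x\in\mathcal D$ and a unit vector $\vartheta$, write

$$t=\vartheta^\top(X-x)/h,\qquad z=(1,\ t,\ P_\vartheta(X-x)).$$

Every affine function of $X$ has the form $\ell=v^\top z$, with $v=(v_1,v_2,v_3)$ and $v_3\perp\vartheta$. Set $\|\ell\|=|v|$. Changing $\vartheta$ by $O(e_n)$ changes this norm by a factor $1+o(1)$. A *line in $\vartheta$* is an affine function of $\vartheta^\top X$. With $u=\theta_0^\top x$, the true tangent is

$$\ell^0_x(X)=m(u)+m'(u)\theta_0^\top(X-x).$$

Define

$$M(\vartheta,x,\ell)=\frac1{nh}\sum_iK(t_i)z_i\varphi\{Y_i-\ell(X_i)\}=(M_1,M_2,M_3).$$

Let $M^0(x)$ be this sum with $\vartheta=\theta_0$ and with $\varphi(\varepsilon_i)$ as the last factor. A tilde indicates the sample used in (3), so $\tilde M=M$ except in the split version.

Let $\ell_j=\ell_j^\vartheta$ be the line fitted in (3). For the leave-two-out version, $\ell_j$ denotes the full-sample fit. Put $u_j=\theta_0^\top x_j$ and

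$$S(\vartheta)=J^{-1}\sum_j\pi_jb_jM_3(\vartheta,x_j,\ell_j),\qquad S_n=S(\theta_0).$$

In (4), write $\theta=\vartheta+\Delta+\zeta\vartheta/h$ with $\Delta\perp\vartheta$, and let $w=(0,\zeta,\Delta)$. The function subtracted from $Y$ in (4) is then $\ell_j+b_jw^\top z$.

The theorems are proved first. They use Lemmas 3.4–3.7, which follow.

**Proof of Theorem 3.1.** In Lemma 3.5(d), the $\varphi(\varepsilon_i)$ are i.i.d., centered, and independent of the covariates. A variance calculation gives $S_n=O_p(n^{-1/2})$.

With dense centers the leading term of $S_n$ is $n^{-1}\sum_i\varphi(\varepsilon_i)W_i$, where

$$W_i=(Jh)^{-1}\sum_j\pi_jm'(u_j)K^{\theta_0}_{ij}P_{\theta_0}\{X_i-\xi(u_j)\}.$$

These kernel averages satisfy $n^{-1}\sum_i|W_i-q(U_i)m'(U_i)\{X_i-\xi(U_i)\}|^2\to0$ in probability. The central limit theorem gives (iii).

For (i), combine Lemma 3.5(c) with part (a) of that lemma when $|\vartheta-\theta_0|\ge e_n\log n$, and with part (b) otherwise.

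For (ii), note that $0<A\le H$ on $\theta_0^\perp$. On that space $I-\gamma H^+A$ is therefore a contraction in the norm defined by $H$, and $I-\gamma AH^+$ is a contraction in the norm defined by $H^+$.

By Lemma 3.5(a) and (c), the iterates stay within $C(\delta_n+e_n)$ of $\theta_0$, and are within $Ce_n$ after $C\log n$ rounds. From then on, parts (b) and (c) give

$$S(\vartheta^+)=(I-\gamma AH^+)S(\vartheta)+o(|S(\vartheta)|)+O(\bar\omega_n).$$

After $C\log n$ further rounds,

$$|S(\vartheta_k)|\le C\bar\omega_n. \tag{A.2}$$

Part (b), applied to two such iterates, gives the bound on the diameter. Applied to one such iterate and $\theta_0$, it gives the representation. ■

**Proof of Theorem 3.2.** Work on the events of Lemmas 3.4–3.6. Fix a sequence of iterates and a time after which (A.2) holds. Let $\ell_j^*$ be the fits at that time. By Theorem 3.1(ii) and Lemma 3.5, at all later times

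$$|\vartheta-\theta_0|\le e_n,\qquad |w|\le\omega_n,\qquad\|\ell_j^\vartheta-\ell_j^*\|\le\omega_n.$$

For a family $\boldsymbol\ell=(\ell_j)$ of affine functions, define the recentered loss

$$\mathcal L(\vartheta;\boldsymbol\ell)=\frac1{Jnh}\sum_j\pi_j(\vartheta)\sum_iK_{ij}^\vartheta\big[\rho\{Y_i-\ell_j(X_i)\}-\rho\{Y_i-\ell_j^*(X_i)\}\big].$$

Let $\Lambda(\vartheta)$ be its minimum over families of lines in $\vartheta$. The minimum is attained by (3). For the given sample, $\Lambda$ is bounded below along the iterates.

Consider one round. Redefine $\theta$ as $\vartheta+\gamma(\theta-\vartheta)$, and $w$ as $\gamma w$. Then $\vartheta^+=\theta/|\theta|$ and $|\vartheta^+-\vartheta|\le2|w|$. We may assume $w\ne0$.

*Step 1: the index step does not increase the loss.* Put $\ell_j^{(1)}=a_j+b_j\theta^\top(X-x_j)$. The criterion (4) is convex, and its penalty is nonnegative and vanishes at $\vartheta$. Hence $\mathcal L(\vartheta;\boldsymbol\ell^{(1)})\le\Lambda(\vartheta)$.

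*Step 2: refitting gains a multiple of $|w|$.* Let $\eta=n^{-1/30}$. At each of the $cJ$ centers supplied by Lemma 3.6, add to $\ell_j^{(1)}$ the function

$$\sigma_1+\sigma_2\theta^\top(X-x_j)/h=\sigma_1+\sigma_2(t+w^\top z/h).$$

Let $r_i=Y_i-\ell_j^{(1)}(X_i)$. At $\sigma=0$, the local loss $\sum_iK_{ij}^\vartheta\rho(\cdot)$ has gradient

$$-\sum_iK_{ij}^\vartheta(1,t_i)\varphi(r_i)-\big(0,\ n\,w^\top M(\vartheta,x_j,\ell_j^{(1)})\big).$$

The first vector has norm at least $\eta/2$, by Lemma 3.6. The second has norm at most $n\omega_ne_n\le n^{-1/8}$, by Lemma 3.4(c) and (A.1).

Lemma 3.6 also gives $|r_i|\ge\eta|w|/L$ throughout the window. We can therefore move $\sigma$ a distance $\eta|w|/(3L)$ against the gradient without changing the sign of any residual. The local loss is linear along this move. Call the resulting family $\boldsymbol\ell^{(2)}$, leaving the other centers unchanged. Then

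$$\mathcal L(\vartheta;\boldsymbol\ell^{(2)})\le\Lambda(\vartheta)-\frac{\eta^2|w|}{Lnh}. \tag{A.3}$$

Every $\ell_j^{(2)}$ is a line in $\vartheta^+$, so $\Lambda(\vartheta^+)\le\mathcal L(\vartheta^+;\boldsymbol\ell^{(2)})$.

*Step 3: changing the weights costs less.* Move the first argument of $\mathcal L$ along the arc from $\vartheta$ to $\vartheta^+$, with unit tangent $\dot\vartheta$. The derivative of $K_{ij}$ is $K'(t_i)\dot\vartheta^\top X_{ij}/h$, and $\dot\vartheta^\top X_{ij}$ is a linear function of $z_i$ of norm one. Also,

$$\rho(Y-\ell_j^{(2)})-\rho(Y-\ell_j^*)=-(\ell_j^{(2)}-\ell_j^*)\int_0^1\varphi\{Y-\ell_j^*-s(\ell_j^{(2)}-\ell_j^*)\}\,ds,$$

where $\ell_j^{(2)}-\ell_j^*=v^\top z$ with $|v|\le\omega_n$.

By Lemma 3.4(c), the inner sum in $\mathcal L$, divided by $nh$, is thus $O(e_n\omega_n)$ and has derivative $O(e_n\omega_n/h)$. The weight $\pi_j$ is bounded and has derivative at most $L/h$. By (A.1),

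$$|\mathcal L(\vartheta^+;\boldsymbol\ell^{(2)})-\mathcal L(\vartheta;\boldsymbol\ell^{(2)})|\le\frac{Le_n\omega_n|w|}h\le\frac{n^{-1/8}|w|}{nh}. \tag{A.4}$$

Since $\eta^2=n^{-1/15}$, inequalities (A.3) and (A.4) give, for large $n$,

$$\Lambda(\vartheta^+)\le\Lambda(\vartheta)-\frac{n^{-1/10}}{nh}\,|\vartheta^+-\vartheta|.$$

Summing over the rounds proves that the path has finite length. The remaining assertions follow from the Borel–Cantelli lemma and Theorem 3.1. ■

**Proof of Theorem 3.3.** Put $p=d-1$. In this proof $C$ and $c$ do not depend on $d$, although terms written $o(1)$ or $O(h)$ may.

*Step 1: localization.* Condition 4 gives $A\ge cP_{\theta_0}$, and $|\xi(u)|\le C$ for $|u|\le1$. Fix a unit vector $v$ and condition on the covariates. The leading term of $v^\top S_n$ in Lemma 3.5(d) is a linear combination of independent, bounded, centered variables. Its squared coefficients sum to at most $C/n$, with probability tending to one.

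Hoeffding's inequality and a $1/2$-net of the sphere give

$$\limsup_nP(\sqrt n|A^+S_n|>d/2)\le2\cdot5^de^{-cd^2}.$$

By Theorem 3.1(ii), outside an event of probability $Ce^{-cd^2}+o(1)$, every limit lies in

$$\mathcal B=\{\vartheta:|\vartheta|=1,\ |\vartheta-\theta_0|<d/\sqrt n\}.$$

*Step 2: the structure of a limit.* Let $\mathcal U$ be an open cap of radius $C(\delta_n+e_n)$ that contains all iterates. With probability tending to one, every window contains more than $d+2$ observations from each sample, for every $\vartheta\in\mathcal U$. A main observation $i$ lies in at most one window, say window $j$. For such $i$, put

$$c_i=K_{ij}^\vartheta b_j,\qquad Z_i=P_\vartheta(X_i-x_j)\in\vartheta^\perp\cong R^p.$$

Let $N$ be the closure of the set of $\vartheta\in\mathcal U$ at which one of the following occurs.

1. An observation lies on the boundary of a window, or two fitting observations have the same projection on $\vartheta$.
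2. Some fit (3) is not unique, or passes through a third observation.
3. For some set $B$ of $p$ main observations of positive weight, the $Z_i$, $i\in B$, are linearly dependent.
4. For some such $B$ and some values $\varphi_i\in\{\tau,\tau-1\}$, the solution $\psi$ of

$$\sum_{i\in B}\psi_ic_iZ_i=-\sum_{i\notin B}\varphi_ic_iZ_i \tag{A.5}$$

has a coordinate equal to $\tau$ or $\tau-1$.

At a fixed $\vartheta$, each possibility forces the data to satisfy one of finitely many nontrivial polynomial equations. For instance, a nonunique fit gives an edge of zero slope, so that $\sum_l\varphi_lK(t_l)(t_l-t_{l_0})=0$ for some $l_0$ and some $\varphi_l\in\{\tau,\tau-1\}$. By Fubini's theorem the set is almost surely null. It is semialgebraic, so its closure $N$ is also null. Note that $N$ does not depend on the main responses.

Off $N$, each fit is locally the line through a fixed pair. The index step has a unique solution there, because an optimal edge would imply case 3 or 4.

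Fix a set $B$ of $p$ main observations and assign a fitting pair $(l,l')$ to each $i\in B$. Put

$$\alpha_i=\frac{\vartheta^\top(X_i-X_l)}{\vartheta^\top(X_{l'}-X_l)},\qquad \Psi_i(\vartheta)=(1-\alpha_i)Y_l+\alpha_iY_{l'},\qquad\bar X_i=(1-\alpha_i)X_l+\alpha_iX_{l'}.$$

Thus $\Psi_i$ is the value at $X_i$ of the line through the pair. If that line has slope $b$, differentiation gives

$$\nabla\Psi_i=bD_i,\qquad D_i=X_i-\bar X_i\in\vartheta^\perp.$$

The vector $Y_B$ has a density, given the covariates and the fitting sample. By Sard's theorem it is almost surely a regular value of $\Psi=(\Psi_i)_{i\in B}$. It also almost surely avoids the null set $\Psi(N)$. So the solutions of $\Psi(\vartheta)=Y_B$ are isolated and lie outside $N$. Almost surely no other main residual vanishes at them. This holds for all of the finitely many choices of $B$ and pairs.

Suppose now that $\vartheta_k\to\vartheta^*$. The steps $\Delta$ tend to zero. Along a subsequence, the index step interpolates the same set $B$, with the same fitting pairs. The slopes are bounded by Lemma 3.5(a), so the projections of each pair stay apart. It follows that $\Psi(\vartheta^*)=Y_B$, and hence $\vartheta^*\notin N$.

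Pass to the limit in the optimality conditions. At $\vartheta^*$, equation (A.5) holds with the actual residual signs and with $\psi\in(\tau-1,\tau)^p$. Therefore $B$ is the optimal basis throughout a neighborhood of $\vartheta^*$. In that neighborhood $\Delta$ solves $b_jZ_i^\top\Delta=Y_i-\Psi_i(\vartheta)$, $i\in B$. The update is smooth there, fixes $\vartheta^*$, and has derivative

$$I-\gamma Z^{-1}D,$$

where $Z$ and $D$ are the $p\times p$ matrices with rows $Z_i^\top$ and $D_i^\top$, $i\in B$.

Call such a fixed point *tame* if $Z^{-1}D$ has spectral radius at most $2/\gamma_0$. A fixed point that is not tame is linearly unstable for every $\gamma\in[\gamma_0,1]$.

*Step 3: counting tame fixed points.* Let $R(\vartheta)$ be the event that the fits are unique, that they are within $e_n$ of the $\ell^0_{x_j}$, and that $\sum_ic_i^2\ge cn$. This event depends only on the projections $\vartheta^\top X$ in both samples and on the fitting responses. By Lemma 3.5(b) and the law of large numbers, with probability tending to one it holds for all $\vartheta\in\mathcal B\setminus N$.

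Let $\mathcal N$ be the number of tame fixed points in $\mathcal B$ at which $R$ holds. At such a point,

$$|\det\nabla\Psi|\le C^p|\det D|\le C^p|\det Z|.$$

The conditional density of $Y_B$ is at most $C_0^p$. Integrating over $Y_B$ by the area formula gives

$$\mathrm E\mathcal N\le C^p\int_{\mathcal B}\mathrm E\Big[I_R\sum_B|\det Z|\,I(\text{tame})\,I(T_B\in\Pi_B)\Big]d\vartheta. \tag{A.6}$$

Here $T_B=\sum_{i\notin B}\varphi_ic_iZ_i$ uses the actual signs at $\vartheta$. The set $\Pi_B=-\sum_{i\in B}[\tau-1,\tau]c_iZ_i$ is a parallelepiped of volume at most $C^p|\det Z|$.

Fix $\vartheta$. Condition on the fitting sample, the main projections, the $X_i$ with $i\in B$, and the signs $\varphi_i$ with $i\notin B$. On $R$, the two signs have probabilities $\tau+o(1)$ and $1-\tau+o(1)$, given the projection. The $Z_i$, $i\notin B$, are therefore conditionally independent, with densities at most $C$.

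We use the following inequality of Bobkov and Chistyakov (2015). If independent vectors in $R^p$ have densities bounded by $\beta_i$, their sum has density at most $(e^{-1}\sum_i\beta_i^{-2/p})^{-p/2}$. It shows that $T_B$ has density at most $(C/n)^{p/2}$. Thus (A.6) gives

$$\mathrm E\mathcal N\le C^pn^{-p/2}\int_{\mathcal B}\mathrm E\Big[I_R\sum_B(\det Z)^2I(\text{tame})\Big]d\vartheta. \tag{A.7}$$

Now condition only on all projections and the fitting responses. The matrix $Z$ is a standard Gaussian matrix minus a matrix whose rows are multiples of $P_\vartheta e$ of length at most one. Hadamard's inequality gives $\mathrm E(\det Z)^4\le(Cp)^{2p}$. The expected number of sets $B$ with two members in one window is $O(hn^p)$.

For every other $B$, the fitting pairs consist of $2p$ distinct observations. Their components $P_\vartheta X_l$ are conditionally independent. On $R$, each of their responses is within $o(1)$ of $m(\vartheta^\top X_l)$, so its density given the projection is at least $1/(2C_0)$. By Bayes' formula, each $P_\vartheta X_l$ has conditional density at most $2C_0^2$ times the standard Gaussian density. At the cost of a factor $C^p$, we may treat them as standard Gaussian.

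Row $i$ of $Z-D$ is $P_\vartheta(\bar X_i-x_j)$. These rows are then independent of each other and of $Z$. They are Gaussian, with covariances $\{\alpha_i^2+(1-\alpha_i)^2\}I\ge I/2$. So, in distribution, $Z-D=W+G_2/\sqrt2$, where $G_2$ is a standard Gaussian matrix independent of $(Z,W)$.

At a tame point, $Z^{-1}(Z-D)$ has spectral radius at most $1+2/\gamma_0$. By Lemma 3.7 and the Cauchy–Schwarz inequality, the term for $B$ in (A.7) is at most $(Cp)^pe^{-cp^2}$.

There are at most $n^p$ sets $B$, and $\mathcal B$ has measure at most $(Cd/\sqrt n)^p$. The powers of $n$ cancel, leaving

$$\mathrm E\mathcal N\le(Cd)^{2p}e^{-cp^2}+O(h).$$

After adjusting the constants, Markov's inequality proves (i).

*Step 4: the convergent starts form a null set.* At a linearly unstable fixed point, split the tangent space according to whether the eigenvalues have modulus above one, and use adapted norms. Consider two orbits in a small neighborhood. If the unstable component of their difference dominates the other component, it continues to dominate and grows geometrically. So the points whose orbits remain in the neighborhood lie on a Lipschitz graph of positive codimension, which is a null set.

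The step $\Delta(\vartheta)$ is semialgebraic. Outside a null set it is therefore analytic on each of finitely many connected open cells. Up to a positive factor, the Jacobian determinant of the update is a polynomial in $\gamma$ that equals one at $\gamma=0$. Choose one point in each cell and exclude the finitely many roots of these polynomials.

For any other $\gamma$, the Jacobian determinant is nonzero almost everywhere. Preimages of null sets under the update are then null. The convergent starts lie in a countable union of such preimages, which proves (ii). ■

For the first lemma, let

$$\Omega(x)=\int K(t)\int_{\theta_0^\top X=\theta_0^\top x}zz^\top g(X)\,dX\,dt,\qquad z=(1,t,P_{\theta_0}(X-x)),$$

where $t$ is a free variable of integration. Its blocks are

$$\Omega_{11}=\mu,\quad\Omega_{22}=\mu/5,\quad\Omega_{31}=\mu(\xi-x),\quad\Omega_{33}=V+\mu(\xi-x)(\xi-x)^\top,$$

with $\Omega_{12}=0$ and $\Omega_{32}=0$. It is uniformly positive definite on $R^2\oplus\theta_0^\perp$. The Schur complement of its first two coordinates is $V$.

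**LEMMA 3.4.** *Under Conditions 1–3, with probability $1-O(n^{-2})$, we have $\max_i|X_i|\le C\log n$, and the following hold for each sample, uniformly in $x\in\mathcal D$, $|\vartheta|=1$ and $\|\ell\|\le C$.*

*(a) At most $L(1+nhs)$ observations have $|t_i|\le2$ and $|Y_i-\ell(X_i)|\le s$. Moreover, $|M-\mathrm EM|\le e_n$, and the same deviation bound holds for $(nh)^{-1}\sum_iK(t_i)$.*

*(b) Suppose that $\vartheta\to\theta_0$, and that $\ell$ and $\bar\ell=\ell+v^\top z$ are within $o(1)$ of $\ell^0_x$. Then*

$$M(\bar\vartheta,x,\bar\ell)-M(\vartheta,x,\ell)=-\Omega(x)v+o(|v|+|\bar\vartheta-\vartheta|)+O(\omega_n) \tag{A.8}$$

*for $\bar\vartheta=\vartheta$. The same holds for $\bar\vartheta\neq\vartheta$ if both directions are within $e_n$ of $\theta_0$ and both functions are within $e_n$ of $\ell^0_x$.*

*(c) If $|\vartheta-\theta_0|\le e_n$ and $\|\ell-\ell^0_x\|\le e_n$, then $M=O(e_n)$. This remains true with $K'(t)zz^\top$ in place of $K(t)z$. If also $\vartheta=\theta_0$, then $M-\mathrm EM=M^0+O(e_n^{3/2})$.*

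**Proof.** By Condition 1 we may truncate at $|X|\le C\log n$, with a negligible change in all expectations. The summands are then bounded by $L$ and vanish outside an event of probability $O(h)$.

Replacing $\ell$ by $\bar\ell$ changes a summand with probability at most $Lh|v|$. Replacing $\vartheta$ by a vector $\bar\vartheta$ within $2e_n$ changes it by at most $L|\bar\vartheta-\vartheta|/h$. Bernstein's inequality gives the bounds in (a), and the corresponding bound for $K'(t)zz^\top$. It also bounds the increment of $M-\mathrm EM$ by

$$e_n\big(|v|^{1/2}+|\bar\vartheta-\vartheta|/h\big)+\omega_n. \tag{A.9}$$

Apply these inequalities on a grid of mesh $n^{-10}$ in all parameters. Between grid points, a summand changes by a nonnegligible amount only if its residual, or $|t_i|-1$, is within $n^{-5}$ of zero. By the same inequality there are at most $L$ such observations. The bounds are therefore uniform.

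Since $e_n|v|^{1/2}\le|v|/\log n+e_n^2\log n$, the quantity (A.9) has the size of the remainder in (A.8). By Condition 1, the derivative of $\mathrm EM$ in $v$ is $-\Omega+o(1)$.

Under the assumptions of (c), throughout the window,

$$|\tau f(X)-G(X,\ell(X))|\le Ce_n(1+|X|)^2e^{-c|X|}.$$

This bounds the expectations in (c). It also shows that the derivative of $\mathrm EM$ in $\vartheta$, with $\ell$ fixed, is $O(e_n/h)=o(1)$. This completes (b).

Finally, for $\vartheta=\theta_0$, the summands of $M$ and $M^0$ differ with probability at most $Lhe_n$, and $\mathrm EM^0=0$. Bernstein's inequality on the grid gives the last assertion. ■

**LEMMA 3.5.** *Under Conditions 1–3, the following hold with probability $1-O(n^{-2})$, uniformly in $j$ and in $|\vartheta-\theta_0|\le C(\delta_n+e_n)$.*

*(a) $b_j=m'(u_j)+o(1)$, and $S(\vartheta)=-A(\vartheta-\theta_0)+o(|\vartheta-\theta_0|)+O(e_n)$.*

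*(b) If $\vartheta$ and $\bar\vartheta$ are within $e_n$ of $\theta_0$, then*

$$\|\ell_j^\vartheta-\ell^0_{x_j}\|\le e_n,\qquad\|\ell_j^{\bar\vartheta}-\ell_j^\vartheta\|\le C|\bar\vartheta-\vartheta|+\omega_n,$$

$$S(\bar\vartheta)-S(\vartheta)=-A(\bar\vartheta-\vartheta)+o(|\bar\vartheta-\vartheta|)+O(\omega_n).$$

*(c) The index step satisfies $|w|\le C|S(\vartheta)|+\bar\omega_n$ and $|\vartheta^+-\vartheta|\le2\gamma|w|$. Moreover,*

$$\vartheta^+-\vartheta=\gamma H^+S(\vartheta)+o(|S(\vartheta)|)+O(\bar\omega_n).$$

*(d) We have*

$$S_n=J^{-1}\sum_j\pi_jm'(u_j)\big[M_3^0(x_j)-\{\xi(u_j)-x_j\}\tilde M_1^0(x_j)\big]+o(n^{-1/2}).$$

**Proof.** Almost surely, at most $d+1$ observations lie on any hyperplane of $R^{d+1}$. The choice of a subgradient at zero residuals therefore changes $M$ by $O(\omega_n)$. In particular,

$$\tilde M_1,\ \tilde M_2=O(\omega_n)\quad\text{at every fit}. \tag{A.10}$$

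The $\pi_j$ are bounded above and away from zero, by Lemma 3.4(a). Weighted averages over the centers converge to integrals under $\nu$, by Hoeffding's inequality or as Riemann sums.

(a) Let $m_\vartheta(u)$ be the $\tau$th quantile of $Y$ given $\vartheta^\top X=u$. By Condition 1 and the implicit function theorem, it is twice continuously differentiable in $(\vartheta,u)$ on the relevant range.

At the tangent line of $m_\vartheta$ at $\vartheta^\top x_j$, the first two coordinates of $\mathrm EM$ are $O(h^2)$. By (A.8), the convex criterion (3) has positive outward slope on a circle of radius $Ce_n$ about that line. Hence

$$|a_j-m_\vartheta(\vartheta^\top x_j)|+h|b_j-m'_\vartheta(\vartheta^\top x_j)|\le Ce_n. \tag{A.11}$$

This gives the first assertions of (a) and (b).

Write $\ell_j-\ell^0_{x_j}=v^\top z$. Then $v=o(1)$ and $v_3=m'(u_j)(\vartheta-\theta_0)+o(|\vartheta-\theta_0|)$. Taylor expansion gives

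$$\mathrm EM=-\Omega v+o(|v|+|\vartheta-\theta_0|)+O(h^2).$$

The first two coordinates are $O(e_n)$, by (A.10). Eliminating $v_1$ and $v_2$ gives

$$M_3=-V(u_j)v_3+o(|\vartheta-\theta_0|)+O(e_n).$$

Multiply by $\pi_jb_j$ and average over $j$.

(b) Write $\ell_j^{\bar\vartheta}-\ell_j^\vartheta=v^\top z$. Then $v_3=m'(u_j)(\bar\vartheta-\vartheta)+o(|\bar\vartheta-\vartheta|)$. Apply (A.8) and (A.10) to $\tilde M$, and eliminate $v_1$ and $v_2$. This gives $|v|\le C|\bar\vartheta-\vartheta|+\omega_n$. By (A.8) for $M$, the increment of $M_3$ is

$$-V(u_j)v_3+o(|\bar\vartheta-\vartheta|)+O(\omega_n).$$

The increment of $\pi_jb_j$ is at most $L(|\bar\vartheta-\vartheta|+\omega_n)/h$. It multiplies $M_3=O(e_n)$, and so is negligible by (A.1). Averaging over $j$ proves (b).

(c) First exclude the leave-two-out version. By (A.8), for $w=o(1)$, every negative subgradient of the unpenalized criterion in $(\zeta,\Delta)$ equals

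$$\big(-s_0\zeta,\ S(\vartheta)-H\Delta\big)+o(|w|)+O(\omega_n), \tag{A.12}$$

where $s_0=\int m'^2\mu\,d\nu/5>0$. The first coordinate uses (A.10). In the split version $\zeta=0$, and that coordinate is absent.

The penalty is $\lambda\zeta^2/(2h^2)$. Convexity gives $|w|\le C|S|+\omega_n$. The optimality conditions then give

$$\Delta=H^+S+o(|S|)+O(\omega_n).$$

We also have $\zeta=o(h)$. For $\lambda>0$, the penalty forces $\zeta=O(h^2)$. For $\lambda=0$, (A.12) gives $\zeta=o(|S|)+O(\omega_n)$, and $S=O(h)$ because $\delta_n=O(h)$. Normalizing $\vartheta+\gamma(\theta-\vartheta)$ now proves (c).

A leave-two-out fit also satisfies (A.10) and (A.11). By (A.8) it is within $\omega_n$ of the full fit, so the two slopes differ by at most $\omega_n/h$. For bounded $w$, the residuals in (4) then differ by at most $L\omega_n/h$. Lemma 3.4(a) bounds the number of signs that change. Thus (A.12) holds with $\bar\omega_n$ in place of $\omega_n$. Since $\bar\omega_n=o(h)$, the rest of the argument is unchanged.

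(d) Take $\vartheta=\theta_0$, $x=x_j$ and $u=u_j$. Up to $O(e_n^2)$, the vector $\mathrm EM_3-\{\xi(u)-x\}\mathrm EM_1$ at the fit equals

$$\int K(t)\mu(u+ht)P_{\theta_0}\{\xi(u+ht)-\xi(u)\}\{m(u+ht)-a_j-b_jht\}\,dt=O(he_n).$$

By (A.10) and Lemma 3.4(c),

$$M_3=M_3^0-\{\xi(u)-x\}\tilde M_1^0+O(he_n+e_n^{3/2}).$$

Replacing $b_j$ by $m'(u_j)$ adds an error $O(e_n^2/h)$. All these errors are $o(n^{-1/2})$, by (A.1). ■

**LEMMA 3.6 (Friction).** *Assume Conditions 1–3, consider the in-sample version, and let $\eta=n^{-1/30}$. With probability $1-O(n^{-2})$, the following holds for all $|\vartheta-\theta_0|\le e_n$ and all $w=(0,\zeta,\Delta)$ with $0<|w|\le\omega_n$. For at least $cJ$ centers, the residuals $r_i=Y_i-\ell_j(X_i)-b_jw^\top z_i$ satisfy*

$$\min_{i:K_{ij}^\vartheta>0}|r_i|\ge\frac{\eta|w|}L,\qquad\Big|\sum_iK_{ij}^\vartheta(1,t_i)\varphi(r_i)\Big|\ge\frac\eta2.$$

**Proof.** We first take a Poisson sample of mean size $n$, with $\vartheta$ and $w=sv$ fixed. Here $v=(0,v_2,v_3)$ is a unit vector and $0\le s\le\omega_n$. Choose an interval $I_0\subset(-1/2,1/2)$ on which $|m'|\ge c$.

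*One center.* Fix $x\in\mathcal D$ with $\theta_0^\top x\in I_0$. Call an observation *local* if $|t|\le2$. Call a pair of local observations *admissible* if the line $\ell$ in $\vartheta$ through them has $\|\ell-\ell^0_x\|\le2e_n$. Its slope $b$ then satisfies $|b|\ge c/2$.

Both responses in an admissible pair are within $Ce_n(1+|X|)$ of $\ell^0_x(X)$. The expected number of admissible pairs is therefore at most $C(nhe_n)^2\le Lnh$. If one member must also satisfy $|v^\top z|\le\eta$, the expected number is at most $L\eta nh$, by the density bound in Condition 1.

For an admissible pair, sum over the other observations and put

$$\Gamma(w)=\sum_iK(t_i)(1,t_i)\varphi\{Y_i-\ell(X_i)-bw^\top z_i\}.$$

By the Mecke formula, when we count such pairs in expectation, the other observations form an independent Poisson sample. So $\Gamma(w)$ is compound Poisson.

Its jump measure dominates $cnh$ times the law of $\tau K(T)(1,T)$, with $T$ uniform on $[-1,1]$. To see this, keep only the observations in $\mathcal D$ that lie above the fitted function. Every nonzero linear combination of $K(T)$ and $TK(T)$ is a nonconstant polynomial of degree at most three. Hence

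$$1-\mathrm E\cos\{y^\top\tau K(T)(1,T)\}\ge c\min(1,|y|^2),\qquad y\in R^2,$$

where van der Corput's lemma covers large $y$.

Esseen's (1966) inequality bounds the probability of any disc of radius $r$ by $Cr^2\int_{|y|\le1/r}|\mathrm Ee^{iy^\top\Gamma}|\,dy$. Thus

$$P\{\Gamma(w)\text{ lies in a given disc of radius }r\}\le Cr^2/(nh)+Ce^{-cnh}. \tag{A.13}$$

Call the center *bad* if any of the following occurs, and *good* otherwise.

1. Two local observations have $|t-t'|\le n^{-5}$, or a third lies within vertical distance $n^{-5}$ of the line through two.
2. For some admissible pair $(l,l')$, the vector $\Gamma(w)$ is within $\eta$ of
$$-\psi K(t_l)(1,t_l)-\psi'K(t_{l'})(1,t_{l'})-\psi''K(0)(1,0)$$
for some $\psi,\psi',\psi''\in\{0,\tau,\tau-1\}$.
3. Some admissible pair with $|\Gamma(0)|\le4$ has a member with $|v^\top z|\le\eta$.
4. For some admissible pair with $|\Gamma(0)|\le4$, a third local observation has $|Y-\ell(X)-bw^\top z|\le\eta/(nh)$.

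The first event has probability $O(n^{-1})$. By (A.13) and the counts above, the second has probability at most $L\eta^2$ and the third at most $L\eta$.

For the fourth, the expected number of such third observations is $O(\eta)$ for each pair. Removing one changes $\Gamma(0)$ by at most one, so (A.13) with $r=5$ gives probability at most $L\eta$. The center is therefore bad with probability $o(1)$.

*Many centers.* For dense centers, use only those $X_j$ with $|\varepsilon_j|\ge1$, and define badness through the other observations. The Mecke formula shows that the same probability bound applies.

Choose $c/h$ intervals of length $7h$ well inside $I_0$, separated by gaps of length $5h$. Group the centers by the interval containing $\vartheta^\top x_j$. Different groups depend on disjoint slabs, so they are independent. By Markov's inequality, each group has probability at least $1/2$ of containing $cnh$ good dense centers, or one good sparse center.

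Hence, except with probability $e^{-c/h}$, there are at least $cn$ good dense centers, or $c/h$ good sparse centers. Conditioning the Poisson sample to have size $n$ multiplies this probability by at most $C\sqrt n$.

Identify $v$ with the unit vector $v_2\vartheta+v_3\in R^d$. A union bound gives the conclusion simultaneously on a grid of mesh $n^{-20}$ in $(\vartheta,v,s)$.

*Leaving the grid.* Take arbitrary $(\vartheta,v,s)$ with $s>0$, and a center that is good at the nearest grid point. The actual fit passes through a pair of observations. By Lemma 3.5(b), a dense center's own observation has residual at least $1/2$ in absolute value, so it is not in the pair.

Event 1 does not occur, and $\max_i|X_i|\le C\log n$. Moving to the grid point therefore changes the slope of the line through this pair, and its values at local observations, by at most $n^{-10}$. So the pair is admissible at the grid point, and the signs in $\Gamma(0)$ are unchanged. Optimality of the fit gives $|\Gamma(0)|\le4$.

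For the two members of the pair, $r_i=-b_js\,v^\top z_i$ exactly. Since event 3 does not occur, $|r_i|\ge c\eta s$.

Since event 4 does not occur, every other residual in the window has $|r_i|\ge\eta/(2nh)\ge\eta|w|/L$, and has the same sign as at the grid point. The absence of event 2 then gives the second inequality of the lemma. ■

**LEMMA 3.7 (Spectral radius).** *Let $G_1$ and $G_2$ be $p\times p$ matrices of independent standard normal entries. Let $Z=G_1+N_0$, where $N_0$ is deterministic, has rank at most one, and has norm at most $\sqrt p$. Let $W$ be a random matrix such that $G_2$ is independent of $(G_1,W)$. For each $R\ge1$ there are $C,c>0$, depending only on $R$, such that*

$$P\{Z^{-1}(W+G_2/\sqrt2)\text{ has spectral radius at most }R\}\le Ce^{-cp^2}.$$

**Proof.** Put $s=1/(320R^2)$ and $k=\lfloor sp/20\rfloor$. We may assume that $p$ is large, and in particular that $k\ge sp/40$.

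The singular values of $G_1/\sqrt p$ have limiting density $\pi^{-1}(4-x^2)^{1/2}$ on $[0,2]$. Take a Lipschitz function lying between the indicators of $[0,s/2]$ and $[0,s]$. Its sum over these singular values has expectation at least $sp/4$ for large $p$. This sum is a Lipschitz function of the entries of $G_1$, with a constant depending only on $s$.

By Gaussian concentration, except with probability $Ce^{-cp^2}$, the matrix $G_1$ has at least $4k$ singular values at most $s\sqrt p$, and $\|Z\|\le p$. By interlacing, $Z$ then has at least $4k-1$ such singular values. Condition on such a $Z$ and on $W$.

Let $\mathbf e$ be the first coordinate vector. Write $G_2=G_3+\mathbf ey^\top$, where $y^\top$ is the first row of $G_2$. The matrix in the lemma is

$$T=T_0+\beta y^\top,\qquad T_0=Z^{-1}(W+G_3/\sqrt2),\qquad\beta=Z^{-1}\mathbf e/\sqrt2.$$

Here $|\beta|\ge1/(2p)$, and $y$ is independent of $T_0$.

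Orthonormalize $\beta,T_0\beta,T_0^2\beta,\dots$ to obtain $q_1,q_2,\dots$ Let $\varrho_i$ be the distance of $T_0q_i$ from the span of $q_1,\dots,q_i$.

Given $G_3q_1,\dots,G_3q_{i-1}$, the vector $q_i$ is known, and $G_3q_i$ is $N(0,I-\mathbf e\mathbf e^\top)$. For $i<k$, compose $Z^{-1}(I-\mathbf e\mathbf e^\top)$ with the projection orthogonal to $q_1,\dots,q_i$. By interlacing, the result has at least $2k$ singular values that are at least $1/(s\sqrt p)$.

A shift can only increase a centered Gaussian norm stochastically, by Anderson's inequality. So $\varrho_i$ conditionally dominates $\chi_{2k}/(s\sqrt{2p})$. For integers $0\le r<k$ we have $\mathrm E\chi_{2k}^{-r}\le k^{-r/2}$. Therefore

$$\mathrm E(\varrho_i^{-r}\mid\text{past})\le\big(s\sqrt{2p/k}\big)^r\le(80s)^{r/2}=(2R)^{-r}. \tag{A.14}$$

Next, expand the identity

$$\log\det(I-xT)=\log\det(I-xT_0)+\log\{1-x\,y^\top(I-xT_0)^{-1}\beta\}$$

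in powers of $x$. It shows that $\operatorname{tr}T^r$ equals $r\,y^\top T_0^{r-1}\beta$ plus a function of $T_0$ and of the variables $y^\top T_0^i\beta$, $i<r-1$. Given these, $\operatorname{tr}T^r$ is normal with standard deviation $r|\beta|\varrho_1\cdots\varrho_{r-1}$.

If the spectral radius of $T$ is at most $R$, then $|\operatorname{tr}T^r|\le pR^r$ for $r=1,\dots,k$. Given $T_0$, this has probability at most

$$\prod_{r=1}^k\frac{pR^r}{|\beta|\varrho_1\cdots\varrho_{r-1}}\le(2p^2R)^k\prod_{i=1}^{k-1}(R/\varrho_i)^{k-i}.$$

By (A.14), the expectation of the right side is at most $(2p^2R)^k\,2^{-k(k-1)/2}\le Ce^{-cp^2}$. ■
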